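# The price of contiguity in equitable partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A polygonal region with obstacles is to be divided among $n\ge2$ fixed interior facilities, each of which must receive a prescribed share of a positive demand density. Suppose that the shares can be met with no customer farther than $\rho$ from its facility. We ask how much this distance grows when each facility must own a connected district and reach its customers without leaving it. In a convex region the loss is a factor of less than 7, for every $n$, every density and all shares. In a general region with $N$ vertices it is $\mathcal O(\sqrt m\log m)$, where $m=\min\{n,N\}$. The exponent is best possible: in simple polygons with uniform demand and equal shares, the loss can be $\Omega(\sqrt n)$, and it can be $\Omega(\sqrt{N/\log N})$. Star-convex districts, such as those obtained by minimizing average distance, can lose a factor $\Omega(n)$ even in a rectangle. Our bounds concern the longest trip, and our districts may contain thin corridors.

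**Keywords:** Equitable partitions; bottleneck transportation; non-crossing paths; geometric algorithms

## 1 Introduction

A plan that divides a territory among service facilities is usually expected to be *balanced*, *contiguous* and *compact*. Any two of these properties are easy to obtain. The Voronoi partition is contiguous and compact, but ignores balance. A bottleneck transportation plan is balanced and compact, but its districts may be scattered. Balanced districts can be made connected with thin corridors [11], but the corridors may be very long.

In this paper we determine, up to logarithmic factors, the worst-case cost of asking for all three. We use the setting of Carlsson, Carlsson and Devulapalli [6]: a polygonal region $R$ with obstacles, a positive demand density $f$, and fixed facilities $p_1,\dots,p_n$ with quotas $c_1,\dots,c_n$. We assume that the facilities lie in the interior of $R$. Let $\rho^*$ be the least possible length of the longest trip when demand may be assigned in any way that meets the quotas. Let $\rho^c$ be the same quantity when the districts must be connected and every trip must stay in its own district. We call $\rho^c/\rho^*$ the *price of contiguity*, and we prove the following.

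1. If $R$ is convex, the price is less than 7 (Theorem 3).
2. If $R$ has $N$ vertices, counting those of its obstacles, the price is $\mathcal O(\sqrt m\log m)$, where $m=\min\{n,N\}$ (Theorem 6).
3. In simple polygons with uniform demand and equal quotas, the price can be $\Omega(\sqrt n)$, and it can be $\Omega(\sqrt{N/\log N})$ (Theorem 9).

The authors of [6] ask that no facility serve distant points, and they pursue this goal by minimizing the *average* distance. Their districts are relatively star-convex, meaning that each contains a shortest path from its facility to each of its points. For the average distance, therefore, contiguity is essentially free. For the longest trip, their method guarantees only a factor $2n$, which holds because $R$ is covered by $n$ balls of radius $\rho^*$. We show that no method producing star-convex districts can improve on this order, even in a rectangle (Proposition 4).

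The difficulty is that two crossing routes are separated by exchanging their ends, and repeated exchanges can join many short routes into one long one. We prevent this by first gathering the supply of nearby facilities and then sending it in one direction only, into pieces of small diameter. The lower bound comes from a corridor in which the routes are stacked on one another, so that the deepest ones cannot leave without lengthening many others.

### Related work

Without contiguity, $\rho^*$ is the $\infty$-Wasserstein distance between the demand and the facilities. It is computed by matching methods in [4], and other quantiles of the travel distance are optimized in [16]. The power diagrams of [3] meet prescribed quotas with convex cells, but a cell need not contain its facility. Connected districts of small radius or diameter have recently been studied in graphs [8, 10], where the centers are not prescribed.

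The closest results concern non-crossing matchings. For points of one color, forbidding straight edges to cross increases the bottleneck by a factor of at most $2\sqrt{10}$ [1]. For two colors, minimizing the non-crossing bottleneck is NP-hard [5]. When the pairs are prescribed and curves are allowed, the *total* length can be approximated within $\mathcal O(\sqrt n)$ [7]. We know of no earlier sublinear bound on the price of contiguity, even for a square.

We borrow three tools: routing curves around a tree [7, 15], plane spanners among obstacles [2, 9], and clustering by exponentially distributed shifts [14].

### Notational conventions and technical assumptions

The region $R$ is compact and connected, and its boundary consists of disjoint simple polygons with $N$ vertices in all. A vertex is *reflex* if its angle in $R$ exceeds $\pi$. We write $d(x,y)$ for shortest-path distance in $R$, and $d_A(x,y)$ for the infimum of the lengths of paths from $x$ to $y$ within a set $A$. The probability density $f$ is positive almost everywhere. The $n\ge2$ facilities are distinct interior points of $R$, and the quotas are positive and sum to 1. All constants hidden by $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

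## 2 Problem formulation and applications

An *assignment* consists of measurable functions $I_1,\dots,I_n\ge0$ on $R$ such that

$$\sum_{i=1}^n I_i(x)=1\quad\forall x,\qquad \iint_R f(x)I_i(x)\,dA=c_i\quad\forall i. \tag{1}$$

It has radius at most $\rho$ if $I_i(x)=0$ whenever $d(x,p_i)>\rho$. The infimum of the radii of all assignments is $\rho^*$.

A *contiguous partition* consists of disjoint connected sets $R_1,\dots,R_n$, open relative to $R$, such that $p_i\in R_i$ and $\iint_{R_i}f\,dA=c_i$. These sets cover $R$ up to a null set. We define

$$\rho^c=\inf_{R_1,\dots,R_n}\ \max_i\ \sup_{x\in R_i}d_{R_i}(x,p_i), \tag{2}$$

where the infimum is over contiguous partitions. Clearly $\rho^c\ge\rho^*$. Two applications call for (2).

**Vehicles with limited range.** Aerial vehicles can be kept apart by confining each to its own sector. Then $\rho^c$ determines the range that they need, whereas $\rho^*$ determines the range needed in shared airspace.

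**Pipelines.** In the carbon storage model of [6], the pipelines of different facilities should not intersect. Pipelines laid within contiguous districts have this property, and (2) bounds the longest of them.

For the upper bounds we rescale so that $\rho^*$ is slightly less than 1, and we fix an assignment of radius less than 1. We may also assume that the facilities are in general position. Indeed, we can move them by a diffeomorphism of $R$ that is close to the identity, carrying $f$ along. This changes $\rho^*$ and $\rho^c$ by factors arbitrarily close to 1.

## 3 Partitioning a convex region

We first reduce the problem, for arbitrary $R$, to the design of a planar flow. The reduction uses the following classical result [13].

**Theorem 1.** *(Poincaré–Miranda) Let $g:[-a,a]^k\to\mathbb R^k$ be continuous. Suppose that, for each $j$, the coordinate $g_j(t)$ is negative when $t_j=-a$ and positive when $t_j=a$. Then $g$ has a zero.*

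It is convenient to have some room outside $R$. Attach a perpendicular half-strip to the outer side of each edge of $R$. At each convex vertex, fill the gap between the two half-strips with a sector. These pieces are glued abstractly, so they do not overlap even when their images in the plane do. The result is a flat surface $\Sigma$ with a natural map to the plane that is a local isometry. Its boundary consists of two rays at each reflex vertex. If $R$ is convex, then $\Sigma$ is the plane.

Collapsing the half-strips and sectors gives a retraction $\Sigma\to R$ that does not increase lengths. Hence the distance from a point of $R$ to $\partial\Sigma$ equals its distance to the nearest reflex vertex. A ball of $\Sigma$ that misses $\partial\Sigma$ is a Euclidean disk, and it meets $R$ in a convex set.

Suppose that $R$ is covered by finitely many triangles in $\Sigma$ with disjoint interiors, each meeting $R$ in a convex set. We call them *lots*. A *network* is a finite graph, drawn in $\Sigma$ with polygonal edges, that has three properties:

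- Every facility is a leaf.
- Every lot has a leaf in its interior, called its *sink*, which is joined by a segment to a corner of the lot. No other edge enters the interior of the lot.
- The drawing can be made plane by arbitrarily small perturbations that fix the leaves and change lengths arbitrarily little. Thus parallel copies of a curve are allowed.

A flow is *feasible* if it sends $c_i$ out of $p_i$ and delivers to each sink the demand of its lot. The *depth* of an acyclic flow is the greatest length of a directed path of edges with positive flow, not counting the final segment inside a lot.

**Lemma 2.** *If a network whose lots have diameter at most $D$ carries a feasible acyclic flow of depth $L$, then $\rho^c\le L+2D$.*

*Proof.* We first decompose the flow without crossings. In a plane perturbation of the network, replace each edge by a ribbon of parallel strands whose total weight is the flow on that edge. Consider a vertex that is neither a facility nor a sink. Among its ribbons with unmatched strands, choose an incoming one and an outgoing one that are adjacent in the cyclic order. Join their strands in nested fashion, starting from the sides that face each other, until one ribbon is used up, and repeat. No strands cross. Since the flow is acyclic, the strands form finitely many parallel bundles, each running from a facility to a sink.

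Cut each lot, by segments from its entry corner, into one slice for each arriving bundle. The slices have the same order as the bundles, and their demands equal the weights of the bundles. The intersection of a slice with $R$ is a convex *parcel*, owned by the facility at which the bundle starts. Represent each bundle by one route, which follows it to the corner and then goes straight to an interior point of its parcel.

Now retract the routes into $R$. Each has length at most $L+D$ and enters the interior of no other parcel. Routes of different facilities can still be made disjoint within $R$ by arbitrarily small perturbations, because the portions that lay outside $R$ can be squeezed into a thin layer along the inside of $\partial R$.

Next we build districts. Fix $\epsilon>0$. Shrink every parcel by a factor $1-\eta$ about the end of its route. Perturb the routes so little that each avoids the other shrunken parcels. Let $K_i$ be the union of the routes and shrunken parcels of facility $i$. These are disjoint compact sets. Put

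$$R_i=\{x\in R:\ d(x,K_i)-\lambda_i<d(x,K_j)-\lambda_j\ \text{ for all }j\ne i\}.$$

We choose the $\lambda_i$ so small that $K_i\subset R_i$, and generic, so that ties have measure zero. A shortest path from a point of $R_i$ to $K_i$ stays in $R_i$ and has length at most $\eta D+2\max_j|\lambda_j|$. If $\eta$ and the perturbations are small enough, then $R_i$ is connected and $d_{R_i}(x,p_i)\le L+2D+\epsilon$ throughout $R_i$. As $\eta\to0$, the set $R_i$ converges in measure to the union $U_i$ of the parcels of facility $i$, whose demand is exactly $c_i$.

It remains to correct the demands. Call two facilities adjacent if they own parcels that share a segment. This graph is connected, and we choose a spanning tree of it. For each tree edge $e=ij$, take a small disk that is centered on a shared segment and lies in the two parcels. We choose the disks to be disjoint and free of facilities. Let $X_e$ be a smooth bump vector field supported in the disk, normal to the segment and pointing from $U_i$ to $U_j$. For a small $a>0$, independent of $\eta$, each map

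$$\Phi_t=\mathrm{id}+\sum_e t_eX_e,\qquad |t_e|\le a,$$

is a $(1+\epsilon)$-Lipschitz diffeomorphism of $R$. Let $S_e$ be the side of the tree edge $e$ that contains $i$, and set

$$g_e(t)=\sum_{l\in S_e}\Big(\iint_{\Phi_t(R_l)}f\,dA-c_l\Big).$$

With $U_l$ in place of $R_l$, this expression depends only on $t_e$ and has the sign of $t_e$. The convergence as $\eta\to0$ is uniform in $t$, so Theorem 1 applies for small $\eta$. At a zero of $g$ every quota is met exactly. Thus $\rho^c\le(1+\epsilon)(L+2D+\epsilon)$. $\square$

**Theorem 3.** *If $R$ is convex, then $\rho^c\le(1+4\sqrt2)\rho^*<7\rho^*$.*

*Proof.* Call the points of $2\mathbb Z^2$ *hubs*, and call the squares of this grid *cells*. The *block* of a hub is the $2\times2$ square centered at it. The corners of a block are the centers of the four cells around its hub.

Cut each block by rays from its hub through its corners, through the midpoints of its sides, and through each facility in it. The resulting triangles are the lots. Each lies in a quarter of a cell and has diameter at most $\sqrt2$. Draw directed edges

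- from each facility to the hub of its block;
- from each hub to the centers of its four cells;
- from the center of each cell, along the four block boundaries that meet there, to the nearest corner of each lot in that cell.

This is a network. A facility serves only points within distance 1 of its block, and all such points lie in the four cells around its hub. We can therefore send the amount $\iint_{Z\cap R}fI_i\,dA$ from $p_i$ to each lot $Z$. The resulting flow is feasible and acyclic, and its depth is at most $\sqrt2+\sqrt2+1$. Now apply Lemma 2. $\square$

The routes in this construction bend, and some bending is necessary.

**Proposition 4.** *For every $n$ there is an instance in a rectangle, with equal quotas and $\rho^*\le6$, in which every partition that meets the quotas with districts star-convex about their facilities has a trip of length at least $2n-2$.*

*Proof.* Let $R=[0,2n+1]\times[-1,2]$. The points $q_j=(j,j^2/4n^2)$, for $1\le j\le2n$, are in convex position. Place the facilities at $q_1$ and at $q_2,q_4,\dots,q_{2n-2}$. Divide nearly all the demand equally among tiny disks around $q_3,q_5,\dots,q_{2n-1}$ and $q_{2n}$, and spread the rest uniformly. Cutting $R$ into vertical slabs of equal demand and assigning them from left to right shows that $\rho^*\le6$.

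Given a partition, Hall's theorem matches each facility to a disk that its district meets in positive area. If the districts are star-convex, the corresponding chords cannot cross, since otherwise two districts would overlap in positive area. Strictly between $q_1$ and $q_{2i+1}$ there are $i$ facilities and only $i-1$ disks. Hence $q_1$ must be matched to $q_{2n}$. $\square$

## 4 Partitioning with obstacles

We need the following result of Chew [9]; see also [2].

**Theorem 5.** *There is an absolute constant $\kappa$ with the following property. Let $V$ be a finite subset of a polygonal region with obstacles that includes all its vertices. Then the region has a triangulation with vertex set $V$ in which the graph distance between any two vertices is at most $\kappa$ times their shortest-path distance in the region.*

We can now state the main upper bound.

**Theorem 6.** *For every instance with $n\ge2$ interior facilities in a region with $N$ vertices,*

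$$\rho^c\le\mathcal O(\sqrt m\log m)\,\rho^*,\qquad m=\min\{n,N\}.$$

The proof occupies this section. Away from the reflex vertices we keep the network of Theorem 3. We then gather the remaining facilities at $\mathcal O(m)$ vertices of a plane graph, and divide that graph into pieces between which flow passes in only one direction.

### 4.1 Reduction to a plane graph

Translate $R$ so that it is in general position with respect to the integer grid. A *hub* is now a point of $\Sigma$ over $2\mathbb Z^2$ that is within distance 2 of $R$ and at distance more than 10 from $\partial\Sigma$. The ball of radius 10 around a hub is a Euclidean disk, so its block and its four cells are defined as before. From now on, *cell* means a cell of some hub. Distinct cells have disjoint interiors. Every point of $R$ farther than 12 from all reflex vertices lies in a block.

**Lemma 7.** *There are a plane graph $G$ in $\Sigma$ and a family of convex polygons, called faces, that cover $R$ and have disjoint interiors. Each face has a distinguished corner, called its gate, which is a vertex of $G$. Moreover:*

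1. *Every quarter of a cell is a face whose gate is the center of the cell. The edges of $G$ follow the boundaries of faces and enter no block.*
2. *Faces have perimeter $\mathcal O(1)$. If the interiors of two faces contain points of $R$ at distance less than 1, then their gates are at distance $\mathcal O(1)$ in $G$.*
3. *Only $\mathcal O(m)$ faces outside the blocks contain a facility.*

*Proof.* Let $R'$ be the closure of the part of $R$ outside the cells. Cut the edges of $R$ into pieces at the lines of the integer grid. Let $V$ consist of the integer points in $R'$ and the endpoints of pieces in $R'$. Triangulate the components of $R'$ by Theorem 5. The faces are these triangles, with arbitrary corners as gates, together with the quarters of the cells. The graph $G$ consists of the edges of the triangles and those sides of quarters that do not end at a hub. This gives the first claim.

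Every boundary edge of the triangulation has length at most $\sqrt2$. Every point of $R'$ is within distance 2 of $V$ in $R'$: walk toward the nearest integer point, and follow the boundary if it intervenes. Now consider a long interior edge. From its midpoint, walk perpendicularly in each direction for distance 3, or until the boundary is reached, and then go to a nearby vertex. This gives two vertices on opposite sides of the edge, each within distance 5 of its midpoint. They are joined by a graph path of length at most $10\kappa$, which cannot cross the interior of the edge. Hence the edge has length $\mathcal O(1)$.

Consider a shortest path of length less than 1 between two faces, with generic endpoints. If it meets no cell, Theorem 5 bounds the distance between the gates. Otherwise it is a segment, and it splits into at most three parts, each in one cell or in $R'$. The centers of adjacent cells are joined directly in $G$. A side of a cell that borders $R'$ has no hub as an endpoint, so it belongs to $G$ and is joined to the center of the cell. Applying Theorem 5 to the parts in $R'$ proves the second claim.

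For the third claim, we show that only $\mathcal O(N)$ pieces of $\partial R$ come within distance 15 of a reflex vertex. Choose such a point on each of these pieces and join it to its nearest reflex vertex. These shortest paths are segments, and they do not cross. They define a planar bipartite graph between the edges and the reflex vertices of $R$, so only $\mathcal O(N)$ distinct pairs occur. Each pair accounts for $\mathcal O(1)$ pieces.

All of $R'$ is within distance 12 of the reflex vertices. Thus $|V|=\mathcal O(N)$, and there are $\mathcal O(N)$ triangles. A facility outside the blocks is also within distance 12 of a reflex vertex. A cell that contains such a facility either lies entirely in $R$ or contains one of the pieces just counted, and there are $\mathcal O(N)$ cells of each kind. Finally, at most $n$ faces contain facilities. $\square$

### 4.2 Dividing the graph

**Lemma 8.** *Let $H$ be a connected graph with edge lengths in $(0,1]$, and let $m\ge2$. Suppose that at most $m$ marks are placed on its vertices, possibly several on one vertex, and that every vertex is within distance 1 of a mark. Put $W=\sqrt m\log m$. Then there is a vertex set $B$ such that:*

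1. *every component of $H[B]$ and of $H-B$ has diameter $\mathcal O(W)$ in its own path metric;*
2. *distinct components of $H[B]$ are at distance more than 2 in $H$;*
3. *only $\mathcal O(W)$ marks are within distance 1 of $B$.*

*Proof.* If there is one mark, take $B=\emptyset$. Otherwise let $t=4\log_2m+8$. Following [14], give the marks independent exponential weights $\lambda_a$ with mean $\sqrt m$. At a vertex $x$, the *winner* is the mark that minimizes $d_H(x,a)-\lambda_a$. Let $\gamma(x)$ be its margin over the second best. The function $\gamma$ is 2-Lipschitz.

Condition on the identity of the winner and on all the other weights. Since the exponential distribution is memoryless, we obtain $\Pr(\gamma(x)\le\tau)\le\tau/\sqrt m$. By Markov's inequality and a union bound, we can fix the weights so that

$$\max_a\lambda_a\le\sqrt m\log(4m),\qquad \#\{a:\gamma(a)\le t+2\}\le2\sqrt m\,(t+2)=\mathcal O(W). \tag{3}$$

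The *core* of $a$ is the set of vertices at which $a$ wins by more than $t$. A shortest path to $a$ from a vertex of its core stays in the core, and has length at most $1+\lambda_a$. Distinct cores are at distance more than $t$. If all cores are empty, then (3) shows that there are $\mathcal O(W)$ marks, and we take $B$ to be the whole vertex set.

Otherwise let $h(x)$ be the distance from $x$ to the union of the cores. Form a spanning forest with one tree for each nonempty core. Inside a core it follows shortest paths to the mark, and outside the cores it follows shortest paths to their union. If an edge joins two different trees, then both its ends have $h>t/2-1$.

Call a mark $a$ a *seed* if $h(a)\ge t/2-2$. By (3) there are $\mathcal O(W)$ seeds. Their unit balls contain every vertex with $h\ge t/2-1$. Start with one *group* for each seed, consisting of its unit ball and all descendants of that ball in the forest. While two groups are at distance at most 2, merge them, adding a shortest path between them and all descendants of that path. Let $B$ be the union of the final groups. They are the components of $H[B]$, so the second claim holds.

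A group formed from $j$ seeds satisfies

$$h\ge t/2-3-2\log_2j\ge1 \tag{4}$$

at all its vertices. This is clear for $j=1$, since $h$ increases on passing to descendants. In a merger, the new path is within distance 2 of the group with fewer seeds, and the merged group has at least twice as many seeds as that one. This proves (4) by induction. In particular $B$ avoids the cores. Every mark within distance 1 of $B$ therefore has $\gamma\le t+2$, and the third claim follows from (3).

The complement of $B$ is closed under taking ancestors, and it contains no edge between different trees. Its components are thus spanned by subtrees of depth at most $t/2+1+\max_a\lambda_a=\mathcal O(W)$.

It remains to bound the diameter of a final group. Its vertices with $h\ge t/2-1$ lie in the balls of its seeds. It is therefore covered by the following connected subsets:

- each seed ball, with its descendants that have $h<t/2-1$;
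- each connecting path, with its descendants that have $h<t/2-1$.

A set of the first kind has diameter at most 6. By (4), a set of the second kind has diameter at most $10+4\log_2j$, where $j$ is the number of seeds in the smaller of the two merged groups. Over the mergers that form a group with $J$ seeds, the sum of these $\log_2j$ is at most $J-1-\log_2J$, by induction on $J$. The group therefore has diameter $\mathcal O(J)=\mathcal O(W)$. $\square$

### 4.3 Building the network

*Proof of Theorem 6.* Inside the blocks we use the lots and edges of Theorem 3. The edges that lead to the lots of a quarter are drawn just inside that quarter, so that they hang from its gate.

In every other face, choose a generic interior point $o$. Cut the face into lots by rays from $o$ through its corners and through its facilities. If the face contains facilities, we call it *occupied*. We then join its facilities to $o$ and join $o$ to the gate, and we call this tree its *star*. The *rim* of a face is a copy of its boundary, drawn just inside it and opened at the gate so as to avoid the star. The lots of the face hang from its rim. Unless stated otherwise, the rim is joined to the gate at one end.

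We must send the amount $\iint_{Z\cap R}fI_i\,dA$ from $p_i$ to each lot $Z$. If $p_i$ lies in a block, then an edge from its hub leads directly to the gate of the face containing $Z$. For every other positive amount, Lemma 7 gives a path of length $\mathcal O(1)$ in $G$ between the two gates. Change the unit of length so that all these paths and all face perimeters have length at most 1. Let $H$ be the union of the paths. Put one mark on the gate of each occupied face, and apply Lemma 8 to each component of $H$. Let $B$ be the union of the resulting sets, and write $W=\sqrt m\log m$.

Call an occupied face *collected* if its gate is within distance 1 of $B$. There is then exactly one component of $H[B]$ within that distance, and we say that it collects the face. We observe two facts.

(a) If a face is not collected, all its paths stay in its own component of $H-B$.

(b) If a face is collected by a component $C$, each of its paths ends in $C$ or in a component of $H-B$ adjacent to $C$.

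Fact (a) holds because the paths have length at most 1. For (b), a path can meet $B$ only in $C$. If it does, consider its last vertex there. If it does not, it ends in the component of $H-B$ that contains the gate, and this component is adjacent to $C$.

We now construct two families of disjoint trees, after pushing $G$ slightly off $\partial\Sigma$.

*Upper trees.* Join the gates of the collected faces to $B$ by a forest of shortest paths, which we call *lanes*. For each component $C$ of $H[B]$, take a shortest-path tree of $C$. Add the lanes leading to it, the stars of the faces it collects, and the rims, edges and sinks that hang from gates in $C$. The result is a tree of diameter $\mathcal O(W)$.

*Lower trees.* Outside $B$, the lanes form disjoint trees, each attached to $B$ by a single edge. Around each of these trees draw a curve that follows it closely and is open only at that edge. Wherever a star is attached to the tree, the curve passes around the star along its rim. That rim becomes part of the curve and is no longer joined to its gate. Every other edge arriving at a vertex of the tree, including an edge from a hub or toward a lot, is cut short where it meets the curve.

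By the third claim of Lemma 8, these curves have total length $\mathcal O(W)$ in each component of $H$. In a component of $H-B$, replace each tree of lanes by its curve. The component stays connected and becomes disjoint from the upper trees. Its diameter grows by $\mathcal O(W)$, since a path needs to use each curve only once. Add the stars of its uncollected faces and everything else that hangs from it, and take a shortest-path spanning tree. This tree has diameter $\mathcal O(W)$. A gate outside $H$, with everything that hangs from it, also counts as a lower tree.

For each pair of adjacent components of $H[B]$ and $H-B$, add one *bridge* from the upper tree to the lower tree, along an edge between the components. If that edge belongs to a lane, use a parallel copy that leads to an end of the surrounding curve. The trees, the bridges and the edges at the hubs form a network.

By (a) and (b), every required amount can be sent through this network while using bridges only from upper trees to lower trees. Cancel opposite flows on each tree edge. The resulting flow is feasible and acyclic. After leaving a facility or a hub, a directed path visits at most one upper tree, one bridge and one lower tree, and it is simple within each tree. The depth is therefore $\mathcal O(W)$, and Lemma 2 completes the proof. $\square$

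**Remark 1.** The construction does not need an optimal assignment as input. For a trial radius $\rho$, it suffices to solve a finite transportation problem in which each facility may supply the faces that come within distance less than $\rho$ of it. If this problem is infeasible, then $\rho\le\rho^*$. The only nonconstructive step is the use of Theorem 1, which can be omitted if an arbitrarily small error in the quotas is acceptable.

## 5 A lower bound

**Theorem 9.** *Let $n,Q,J$ be positive integers such that $(2Q)^J\ge n$ and*

$$L:=\left\lfloor\sqrt{\frac{n}{69(3J+2)}}\right\rfloor\ge1.$$

*There is a simple polygon with at most $16nQ$ vertices and $n$ interior facilities such that, for uniform demand and equal quotas, $\rho^*\le6$ and $\rho^c\ge L$.*

Taking $Q=n$ and $J=1$ gives a price of $\Omega(\sqrt n)$. Taking $Q=1$ and $J=\lceil\log_2n\rceil$ gives a price of $\Omega(\sqrt{N/\log N})$.

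*Proof.* Put $T=68L$ and $k=(3J+2)L$. Since $k(T+1)\le n$, we can choose integers $k_1,\dots,k_T\ge k$ whose sum is $n-k$.

The polygon is a comb. It consists of the corridor $[0,T+2]\times[0,\delta]$, with teeth of width $\delta$ hanging from its floor. A *facility tooth* has depth $1+\delta$ and holds one facility at depth 1. A *room tooth* has depth 1 and opens into a square room of side $1/(10nQ)$. The corridor has $T+2$ unit sections, which carry equally spaced teeth as follows:

- section $0$ has $k$ facility teeth;
- section $j$, for $1\le j\le T$, has $k_j$ facility teeth followed by $k_jQ$ room teeth;
- section $T+1$ has $kQ$ room teeth.

There are $n$ facilities and $nQ$ rooms. We take $\delta$ so small that the area outside the rooms is a tiny fraction of the area of one room.

Cut $R$ into $n$ vertical slabs of equal area and assign them from left to right. A facility in section $j$ then serves only sections $j-1$ through $j+2$. Hence $\rho^*\le6$.

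Suppose that some contiguous partition has all its trips shorter than $L$. By comparing areas, any $s$ rooms meet at least $s/Q$ districts. Hall's theorem therefore assigns exactly $Q$ rooms to each district, each of which the district meets. Within each district, join the facility to a point of each assigned room by a polygonal path shorter than $L$. Take a shortest-path tree in the union of these paths, and separate its branches into parallel curves. We obtain $nQ$ simple directed *arcs* of length at most $L$, which are disjoint except at their starting points. We may assume that they avoid $\partial R$ and are in general position.

Define an integer *height* on the corridor minus the arcs. It is zero along the ceiling, and it increases by one whenever an arc is crossed from its left side to its right side. This is well defined because no arc ends in the corridor. On the floor between two teeth, the height is $Q$ times the number of facilities to the left, minus the number of rooms to the left. In particular it is $kQ$ between consecutive sections. Each passage of an arc through the corridor has a *level*, namely the height on its right side.

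An *excursion* is a portion of an arc that lies in a tooth, including its room, and runs from the mouth of the tooth back to the mouth. Together with a segment of the mouth, it bounds a disk. Call the excursion *deep* if this disk contains the facility or the arc endpoint in that tooth. A deep excursion has length at least 2, so each arc has at most $L$ of them.

Between the two ends of an excursion, the crossings of the mouth by other excursions cancel in pairs. An excursion that is not deep therefore leaves the level of its arc unchanged. A deep one changes it by 1 in a room tooth and by $Q$ in a facility tooth. It follows that

$$\text{the level has total variation at most }\Lambda:=LQ\text{ along each arc.} \tag{5}$$

Let $M(z)$ be the number of arcs whose last passage has level at most $z$. We will show that $M$ starts large and grows too quickly.

Consider the vertical cross-section between two consecutive sections. Along it the height goes from $0$ to $kQ$. Let $\phi(\ell)=\min\{1,\max\{0,2-\ell/\Lambda\}\}$. Sum $\phi(\text{level})$ over all crossings, counting rightward crossings positively and leftward ones negatively. The sum telescopes to

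$$\sum_{\ell=1}^{kQ}\phi(\ell)\ge\Lambda.$$

The crossings of a single arc alternate in direction, so by (5) they contribute at most 2. Thus at least $\Lambda/2$ arcs cross at a level below $2\Lambda$, and all of these are counted by $M(3\Lambda)$. There are $T+1$ cross-sections, and an arc meets at most $2L$ of them. Hence

$$M(3\Lambda)\ge\frac{T\Lambda}{4L}=17\Lambda. \tag{6}$$

Next let $z\ge0$ be an integer with $z+2\Lambda\le kQ$. For all but at most $z+2\Lambda$ room teeth, the floor just to the left of the tooth has height at least $z+2\Lambda$; the exceptions are in the last section. Suppose that an arc counted by $M(z)$ ends in a tooth with this property. Walk along the mouth from its left end to the last crossing of that arc. The height falls from at least $z+2\Lambda$ to at most $z$.

Along this walk we meet the left ends of the deep excursions and both ends of some other excursions. Since excursions do not cross, the latter cancel between consecutive deep ones. The tooth therefore contains a deep excursion whose left end has level $\ell$, for each $\ell=z+1,\dots,z+2\Lambda$. By (5), these $2\Lambda$ excursions belong to arcs counted by $M(z+3\Lambda)$. Each arc has at most $L$ deep excursions, so

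$$M(z+3\Lambda)\ge2Q\,\big(M(z)-z-2\Lambda\big). \tag{7}$$

Set $E_j=M(3j\Lambda)-(6j+10)\Lambda$. By (6), $E_1\ge\Lambda$. Since $kQ=(3J+2)\Lambda$, inequality (7) applies with $z=3j\Lambda$ for $j=1,\dots,J$, and it gives $E_{j+1}\ge2QE_j$. We conclude that

$$M\big(3(J+1)\Lambda\big)>\Lambda(2Q)^J\ge nQ.$$

This is impossible, because there are only $nQ$ arcs. $\square$

**Remark 2.** The polynomial loss depends on the quotas being exact. Suppose that $c_i=1/n$ and that each quota may be missed by a fraction $\epsilon\in(0,1)$. A layering argument in the style of [12] then controls the partition of [6].

Minimize the average distance subject to the relaxed quotas. By duality there are weights $\lambda_i$ such that each point is served by a facility minimizing $d(x,p_i)-\lambda_i$. Facilities with negative weight serve $(1+\epsilon)/n$, and those with positive weight serve $(1-\epsilon)/n$. If $x$ is served by $i$ here and by $j$ in an exact assignment of radius $\rho$, then

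$$0\le d(x,p_i)\le\rho+\lambda_i-\lambda_j.$$

For $s>0$, comparing demands therefore gives

$$(1+\epsilon)\,\#\{i:\lambda_i\le-s\}\le\#\{i:\lambda_i\le-s+\rho\},\qquad \#\{i:\lambda_i\ge s+\rho\}\le(1-\epsilon)\,\#\{i:\lambda_i\ge s\}.$$

All the weights, and hence all the trips, are thus $\mathcal O(\rho^*\epsilon^{-1}\log n)$.

**Remark 3.** Theorems 6 and 9 leave a gap of a factor $\log n$ in terms of the facilities, and of $\log^{3/2}N$ in terms of the vertices. We have not closed these gaps, nor have we optimized the constant in Theorem 3.

## References

[1] A. K. Abu-Affash, P. Carmi, M. J. Katz, and Y. Trabelsi. Bottleneck non-crossing matching in the plane. *Computational Geometry*, 47(3):447–457, 2014.

[2] S. Arikati, D. Z. Chen, L. P. Chew, G. Das, M. Smid, and C. D. Zaroliagis. Planar spanners and approximate shortest path queries among obstacles in the plane. In *Proceedings of the 4th European Symposium on Algorithms*, pages 514–528, 1996.

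[3] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[4] M. Bansil and J. Kitagawa. $W_\infty$-transport with discrete target as a combinatorial matching problem. *Archiv der Mathematik*, 117, 2021.

[5] J. G. Carlsson, B. Armbruster, S. Rahul, and H. Bellam. A bottleneck matching problem with edge-crossing constraints. *International Journal of Computational Geometry & Applications*, 25(4), 2015.

[6] J. G. Carlsson, E. Carlsson, and R. Devulapalli. Equitable partitioning with obstacles. Manuscript, 2012.

[7] T. M. Chan, H.-F. Hoffmann, S. Kiazyk, and A. Lubiw. Minimum length embedding of planar graphs at fixed vertex locations. In *Proceedings of the 21st International Symposium on Graph Drawing*, 2013.

[8] H.-L. Chen, P.-Y. Chou, P. Dharangutte, J. Gao, S.-E. Huang, and F.-Y. Yu. Packing compact subgraphs with applications to districting. arXiv:2604.09522, 2026.

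[9] L. P. Chew. There are planar graphs almost as good as the complete graph. *Journal of Computer and System Sciences*, 39(2):205–219, 1989.

[10] T. C. van Dijk, W. Kißler, L. Plätz, M. Richter, and J. Rollin. Optimizing diameter of r-gather under connectivity constraints from convex to connected. arXiv:2611.30875, 2026.

[11] T. P. Hill. Determining a fair border. *American Mathematical Monthly*, 90(7):438–442, 1983.

[12] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing*, 2(4):225–231, 1973.

[13] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6):545–550, 1997.

[14] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*, pages 196–203, 2013.

[15] J. Pach and R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs and Combinatorics*, 17:717–728, 2001.

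[16] Y. Zhu and I. O. Ryzhov. Quantile optimization in semidiscrete optimal transport. arXiv:2602.10515, 2026.
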